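# Exact repair at the minimum bandwidth point of the rack model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the rack model of Gastón, Pujol and Villanueva, a new node downloads $\tau$ times more data from each helper in its own rack than from each helper elsewhere. The mincut of the model limits how far the repair cost can be reduced, but it does not say whether the limit can be reached when a lost node has to be rebuilt exactly.

In this paper, it is shown that with two racks the limit is reached at the minimum bandwidth point. This holds for all rack sizes and every rational $\tau$, provided that no rack supplies more helpers to its own nodes than to outside nodes, as is the case in the original model. With three or more racks the statement fails, even for nonlinear codes. Suppose that any $k$ nodes must recover the file, and that each of $r\ge3$ racks has at least $k$ nodes and supplies $m$ helpers to outside nodes and $\ell\in\{m-1,m\}$, $\ell\ge1$, to its own. For $m<k\le rm+1$ and rational $\tau\ge \frac{2m(m+1)}{\ell(\ell+1)}$, the limit is reached if and only if $\tau\ge\frac{2m(k-m)}{\ell(\ell+1)}$.

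## I. Introduction

A regenerating code stores a file so that any $k$ nodes recover it and a failed node can be replaced with little traffic [1]. Under *functional repair*, the replacement only has to preserve these properties. Under *exact repair*, it must hold the same data as the lost node. When all links are alike, both notions give the same Minimum Bandwidth Regenerating (MBR) point [2].

In [3], the nodes were placed in two racks, with cheap links inside a rack and expensive links between racks. A newcomer contacts a prescribed number of helpers in each rack. The model was extended to more racks in [4], and to rack-dependent storage in [5]. These papers study mincuts and do not construct exact-repair codes.

In [6], the mincut was found for equal racks when all surviving nodes help, and exact-repair MBR codes for that case were given in [7]. The MBR codes of [8], [9] belong to a different model, where traffic inside a rack is free and a rack combines its data before sending it. Neither case covers a feature which is central in [3]: a rack may contain more nodes than it supplies as helpers. The mincut then credits each additional node with new information about the other rack.

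We construct codes which deliver this information. With two racks, they attain the mincut bound for every rational $\tau$, as long as no rack supplies more helpers to its own nodes than to outside nodes. They combine product-matrix codes [2] inside the racks with twin codes [10] between them. A function of the first kind of data is added to the second kind and cancelled during repair, in the spirit of piggybacking [11]. What is new is the form of these functions and the proof that they have the largest possible rank.

We also prove that the result does not extend to three racks. For equal helper numbers and racks of at least $k$ nodes, in the range of parameters of Theorem 2, we find the value of $\tau$ at which the mincut bound becomes attainable. The idea of drawing a contradiction from tight cuts comes from [12], where it is applied to interior points of the tradeoff. Gaps at minimum bandwidth are known in other models, with unavailable nodes [13] and with repair from a single foreign cluster [14], where two and three clusters also behave differently. To our knowledge, no such gap was known in the rack model.

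Section II recalls the models and computes the mincut bound. Section III gives the codes and settles the case of two racks. Section IV treats three or more racks. Section V contains examples and comparisons, and Section VI the conclusions.

## II. Previous models

We write $x^+=\max\{x,0\}$ and, for an integer $x$, $T(x)=x^+(x^++1)/2$.

### A. Basic model

In [1], a newcomer downloads $\beta$ symbols from each of any $d$ helpers. However large the nodes are, the file size satisfies $M\le\beta(T(d)-T(d-k))$.

In polynomial form, the product-matrix code [2] starts from a symmetric polynomial $S(X,Y)$ of degree less than $d$ in each variable. Node $x$ stores $S(x,Y)$, and helper $y$ sends it $S(y,x)=S(x,y)$. A suitable subcode attains the bound.

### B. Rack model

There are $r\ge2$ racks $V_1,\dots,V_r$ with $n_1,\dots,n_r$ nodes, and $k\le n=\sum_j n_j$. A newcomer in $V_i$ downloads $\beta_c=\tau\beta_e$ symbols from each of any $\ell_i$ other nodes of $V_i$. It also downloads $\beta_e$ symbols from each of any $m_j$ nodes of $V_j$, for every $j\ne i$. Throughout the paper, $\tau>0$ and
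$$0\le \ell_j\le m_j,\qquad 1\le m_j\le n_j,\qquad \ell_j<n_j .$$
With unit prices $C_c$ and $C_e$, the repair bandwidth and the repair cost in $V_i$ are
$$\gamma^i=\ell_i\beta_c+\sum_{j\ne i}m_j\beta_e,\qquad C_T^i=C_c\ell_i\beta_c+C_e\sum_{j\ne i}m_j\beta_e .$$

Two conventions appear in [3], and both are covered. The formulas for the bandwidths there have $\ell_j=m_j=d_j$. The income lists and [3, Fig. 2] have $(\ell_1,m_1)=(d_1,d_1+1)$ and $(\ell_2,m_2)=(d_2-1,d_2)$.

In an *exact-repair code*, the file has entropy $M$, each node stores a function of it, and any $k$ nodes determine it. For every node and every permitted helper set, the helpers send functions of their contents, of entropy at most $\beta_c$ or $\beta_e$, which together determine that node. These functions may be nonlinear and may depend on the whole helper set. Inside entropies, we identify a node with its content.

Consider a sequence of distinct nodes. As in [3], the *income* of a node $v\in V_i$ preceded by $b_j$ nodes of each $V_j$ is
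$$\beta_c(\ell_i-b_i)^++\beta_e\sum_{j\ne i}(m_j-b_j)^+ .$$
Choosing the helpers among the predecessors as far as possible, we see that every exact-repair code satisfies
$$H(v\mid\text{predecessors of }v)\le\text{income of }v. \tag{1}$$
We call $v$ a *surplus node* if $b_i\ge m_i$.

The *profile* $a=(a_1,\dots,a_r)$ of a set of nodes counts its members in each rack. Given $a$, put $u_j=(m_j-a_j)^+$ and $e=\sum_j(a_j-m_j)^+$, so that $e$ is the number of surplus nodes. Define
$$N=\beta_c\sum_jT(\ell_j)+\beta_e\sum_{i<j}m_im_j,$$
$$F(a)=N-\beta_e\sum_{i<j}u_iu_j-\sum_j\big(\beta_cT(\ell_j-a_j)-\beta_e\,e\,u_j\big). \tag{2}$$
Let $M^*=M^*(\beta_c,\beta_e)$ be the minimum of $F(a)$ over the profiles of $k$ nodes. The next proposition uses the standard argument of [1]. We include it because the value given in [3] can be too large, as shown in Section V.

**Proposition 1.** *The incomes of a sequence with profile $a$ add up to at least $F(a)$, with equality if the surplus nodes come last. Every code, functional or exact, has $M\le M^*$. If the nodes of each $V_i$ can store $\gamma^i$ symbols, the minimum mincut of the information flow graphs is $M^*$.*

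*Proof:* The cheap terms of $V_j$ add up to $\beta_c(T(\ell_j)-T(\ell_j-a_j))$. The expensive term of a non-surplus node is $\beta_e$ times the decrease which that node causes in $\sum_{i<j}(m_i-b_i)^+(m_j-b_j)^+$. Surplus nodes do not change this sum, so these terms add up to $\beta_e\sum_{i<j}(m_im_j-u_iu_j)$. A surplus node has income at least $\beta_e\sum_ju_j$, with equality if it follows all non-surplus nodes. This proves the first claim.

Let $k$ nodes fail in an order of total income $M^*$, each using its predecessors as helpers as far as possible. The cut around the $k$ newcomers gives $M\le M^*$.

Conversely, take any finite cut. List the storage positions by the first time that one of their outer vertices lies on the side of the data collector, and keep the first $k$. For each of these $k$ vertices, either its storage arc is cut, or all arcs from its helpers at positions not listed earlier are cut. In both cases the weight is at least its income. ∎

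By network coding [1], $M^*$ is therefore the largest file size under functional repair, for any finite number of repairs. We call $M=M^*$, with storage $\gamma^i$ in $V_i$, the *MBR point*. This is the storage rule of [5], and it is the rule $\alpha=\gamma$ of [3] when the bandwidths are equal.

## III. Twisted codes

Let $\mathbb F$ be a finite field, and label the nodes by distinct elements of $\mathbb F$. Let $P_m$ be the space of polynomials in $Y$ of degree less than $m$. Let $\mathcal S_\ell$ be the space of symmetric polynomials in $X,Y$ of degree less than $\ell$ in each variable, which has dimension $T(\ell)$. For a tuple $S\in\mathcal S_\ell^{\,p}$, let $\hat S(Y)\in P_\ell^{\,\ell p}$ be the vector of its coefficients with respect to $X$.

We call positive integers $\beta_c,\beta_e$ *admissible* in either of two cases: $\beta_c$ is even and $m_j\le\ell_j+1$ for all $j$, or $\beta_c$ is an even multiple of $(\max_jm_j)!$. Every rational $\tau$ is the ratio of an admissible pair.

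The message consists of the following $N$ symbols:

- for each rack $V_j$, a tuple $S_j\in\mathcal S_{\ell_j}^{\,\beta_c}$;
- for each $i<j$, a tuple $B_{ij}(X,Y)$ of $\beta_e$ polynomials of degree less than $m_i$ in $X$ and less than $m_j$ in $Y$. We put $B_{ji}(X,Y)=B_{ij}(Y,X)$.

For each $j$ and each node $x\notin V_j$, fix a $\beta_e\times\ell_j\beta_c$ matrix $G_{x,j}(Y)$ of polynomials of degree at most $m_j-\ell_j$. Node $x\in V_i$ stores $\hat S_i(x)$, which is equivalent to $S_i(X,x)$. For each $j\ne i$, it also stores
$$p_{x,j}(Y)=B_{ij}(x,Y)+G_{x,j}(Y)\hat S_j(Y)\ \in P_{m_j}^{\,\beta_e}. \tag{3}$$
This makes $\gamma^i$ symbols. We call the second term of (3) the *twist*.

**Proposition 2.** *For any matrices $G_{x,j}$, every node can be repaired exactly from every permitted helper set.*

*Proof:* Let $x\in V_i$ fail. A helper $x'\in V_i$ sends $S_i(x,x')=S_i(x',x)$. These $\ell_i$ messages determine $S_i(X,x)$, and hence $\hat S_i(x)$.

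A helper $y\in V_j$, $j\ne i$, sends the $\beta_e$ symbols on the left of the identity
$$p_{y,i}(x)+G_{x,j}(y)\hat S_j(y)=p_{x,j}(y)+G_{y,i}(x)\hat S_i(x).$$
The identity holds because each side is $B_{ij}(x,y)$ plus both twists. The newcomer subtracts the last term, which it already knows, and interpolates $p_{x,j}$ from $m_j$ values. ∎

It remains to choose the twists so that surplus nodes carry as much information as possible.

**Lemma 1.** *Let $1\le\ell\le m$ and $q\ge0$. Let $p$ be even, with $pT(\ell)$ divisible by each of $\ell,\ell+1,\dots,m$. There is a $q\times\ell p$ matrix $G(Y)$ of degree at most $m-\ell$ such that the map $S\mapsto G\hat S$ from $\mathcal S_\ell^{\,p}$ to $P_m^{\,q}$ has rank $\min\{pT(\ell),qm\}$.*

*Proof:* Put $D=pT(\ell)$. The map $(S,S')\mapsto S+XS'$ on $\mathcal S_\ell^{\,2}$ is injective. Indeed, if $S+XS'=0$, exchanging the variables gives $S+YS'=0$, so $(X-Y)S'=0$. Taking coefficients with respect to $X$, we get a map into $P_\ell^{\,\ell+1}$, which is bijective because both dimensions are $\ell(\ell+1)$. Applying it to $p/2$ pairs gives a bijection $\mathcal S_\ell^{\,p}\to P_\ell^{\,D/\ell}$, which multiplies $\hat S$ by a constant matrix.

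For $\ell\le\nu<m$, consider the map $P_\nu^{\,\nu+1}\to P_{\nu+1}^{\,\nu}$ given by
$$(f_0,\dots,f_\nu)\mapsto(f_1-Yf_0,\ \dots,\ f_\nu-Yf_{\nu-1}).$$
On its kernel $f_i=Y^if_0$, and $\deg f_\nu<\nu$ forces $f_0=0$. So this map is also bijective. Since $\nu(\nu+1)$ divides $D$, applying it blockwise gives a bijection $P_\nu^{\,D/\nu}\to P_{\nu+1}^{\,D/(\nu+1)}$ whose matrix has degree one.

The composition is a bijection $\mathcal S_\ell^{\,p}\to P_m^{\,D/m}$ whose matrix has degree at most $m-\ell$. Delete rows if $q<D/m$, and add zero rows if $q>D/m$. ∎

Note that the divisibility condition is automatic for even $p$ when $m\le\ell+1$. Now define
$$R(a)=N-\beta_e\sum_{i<j}u_iu_j-\sum_j\big(\beta_cT(\ell_j-a_j)-\beta_e\,e\,u_j\big)^+ . \tag{4}$$
It differs from (2) only in the positive parts.

**Proposition 3.** *Let $\beta_c,\beta_e$ be admissible and $|\mathbb F|>\max\{n,N\binom nk\}$. Let $M$ be a positive integer with $M\le R(a)$ for every profile $a$ of $k$ nodes. Then there is a linear exact-repair code of file size $M$ which stores $\gamma^i$ symbols in each node of $V_i$.*

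*Proof:* Fix a set $K$ of $k$ nodes with profile $a$, and put $\pi_j(X)=\prod_{y\in K\cap V_j}(X-y)$. We bound the dimension of the space of messages for which all nodes of $K$ store zero.

First, consider those messages in this space which have $S_j=0$ for all $j$. Their twists vanish, so each component of $B_{ij}$ is divisible by $\pi_i(X)\pi_j(Y)$. They form a subspace of dimension $\beta_e\sum_{i<j}u_iu_j$.

Next, we bound the possibilities for each $S_j$. We have $S_j(X,y)=0$ for $y\in K\cap V_j$. If $a_j\ge\ell_j$, then $S_j=0$. Otherwise, by symmetry,
$$S_j=\pi_j(X)\pi_j(Y)S',\qquad S'\in\mathcal S_{\ell_j-a_j}^{\,\beta_c}.$$
Thus $\hat S_j=\pi_j(Y)E\hat S'$, where $E$ is the constant matrix of multiplication by $\pi_j(X)$ and has full column rank.

In this second case, all $e$ surplus nodes lie outside $V_j$. In each rack $V_i$ with $a_i>m_i$, select $m_i$ nodes of $K$. For each remaining node $x\in K\cap V_i$, interpolation gives $B_{ij}(x,Y)=\sum_z\lambda_{xz}B_{ij}(z,Y)$, where $z$ runs over the selected nodes and the $\lambda_{xz}$ depend only on the labels. By (3),
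$$\Big(G_{x,j}-\sum_z\lambda_{xz}G_{z,j}\Big)E\,\hat S'=0 .$$
Stack these $e$ equations as $\tilde G\hat S'=0$.

As the $G_{x,j}$ vary, $\tilde G$ takes every value among the matrices of its size with degree at most $m_j-\ell_j$. To see this, take $G_{z,j}=0$ on the selected nodes and use a left inverse of $E$. Apply Lemma 1 with $(\ell,m,p,q)=(\ell_j-a_j,\,u_j,\,\beta_c,\,e\beta_e)$, whose hypotheses follow from admissibility. It shows that the map $S'\mapsto\tilde G\hat S'$ has a minor of order $\min\{\beta_cT(\ell_j-a_j),\beta_eeu_j\}$ which is a nonzero polynomial in the coefficients of the $G_{x,j}$. Where this minor is nonzero, $S_j$ is confined to a space of dimension $(\beta_cT(\ell_j-a_j)-\beta_eeu_j)^+$.

The product of these minors over all $K$ and $j$ has degree at most $N\binom nk$, so some choice of the twists makes all of them nonzero. For this choice, the map from the message to the contents of any $K$ has rank at least $R(a)\ge M$.

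Finally, encode the file into the message by an $N\times M$ matrix. For each $K$, some $M\times M$ minor of the composite map is a nonzero polynomial of degree $M$ in the entries of this matrix. Since $M\le N$, one matrix makes all these minors nonzero. Then any $k$ nodes recover the file, and Proposition 2 provides the repair. ∎

### MBR point for two racks

**Theorem 1.** *Let $r=2$, with $\ell_j\le m_j$ for $j=1,2$. For all admissible $\beta_c,\beta_e$, over any finite field with more than $\max\{n,N\binom nk\}$ elements, there is a linear exact-repair code with $M=M^*$ which stores $\gamma^i$ symbols in each node of $V_i$. Consequently, for every rational $\tau$, the minimum repair cost per file symbol is*
$$\frac{C_T^i}{M}=\frac{C_c\ell_i\tau+C_em_{3-i}}{M^*(\tau,1)},\qquad i=1,2,$$
*and it cannot be lowered by functional repair, nonlinear coding or additional storage.*

*Proof:* First, $M^*\le N$. If $k\le m_1+m_2$, some profile has $e=0$, and so $F(a)\le N$. Otherwise, some profile has $a_j\ge m_j$ for both $j$, and so $F(a)=N$.

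Let $a$ be any profile of $k$ nodes. If $e=0$, then $R(a)=F(a)$. If $e>0$, assume that $a_1>m_1$. Then $u_1=0$ and $T(\ell_1-a_1)=0$, so (2) and (4) give $R(a)=\min\{F(a),N\}$. In both cases $R(a)\ge M^*$, and Proposition 3 gives the code. Its optimality follows from Proposition 1, since $M^*(\beta_c,\beta_e)=\beta_eM^*(\tau,1)$. ∎

## IV. Three or more racks

With a third rack, the twists let the nodes of $V_1$ learn $S_2$ and $S_3$, but not $B_{23}$. In this section, we show that every exact-repair code meets an obstruction of this kind.

Assume that $\ell_j=\ell$, $m_j=m$ and $n_j\ge k$ for all $j$. We measure information in units of $\beta_e$, and put
$$\Lambda=\tau T(\ell),\qquad \Phi_s=s\Lambda+\binom s2m^2+(r-s)km .$$
By (2), $\Phi_s=F(a)$ for any profile of $k$ nodes which has at least $m$ nodes in each of $s$ racks and none in the others.

**Proposition 4.** *Let $2\le s<r$, $1\le h\le m$ and $sm+2h\le k$. Put $c=\lceil m/h\rceil\,\lceil (k-(s-1)m)/h\rceil$. Every exact-repair code, with any amount of storage, satisfies*
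$$M\le\Phi_s-\frac{(r-s)\big(km-\Lambda-(s-1)m^2\big)}{1+(r-s+1)c}. \tag{5}$$

*Proof:* Suppose first that $s=2$. Put $\Delta=\Phi_2-M$ and $\rho=(r-2)m$. Fix sets $\mathcal A\subset V_1$ and $\mathcal B_j\subset V_j$, $j\ge2$, of $m$ nodes each. By (1),
$$H(\mathcal A)\le\Lambda+(r-1)m^2,\qquad H(\mathcal B_j\mid\mathcal A)\le\Lambda+m\rho. \tag{6}$$

Split $k-m$ further nodes of $V_1$ into $b=\lceil(k-m)/h\rceil$ blocks of at most $h$ nodes. Repair the nodes of each block $\mathcal X$ one after another. The expensive helpers are the sets $\mathcal B_j$. The cheap helpers are earlier nodes of $\mathcal X$ as far as possible, completed with nodes of $\mathcal A$.

Let $D_{\mathcal X}$ be the messages sent from outside $\mathcal X$ in these repairs. They determine $\mathcal X$. Their total size is at most the sum $f_{\mathcal X}$ of the incomes of $\mathcal X$ in a sequence which begins with $\mathcal X$. Hence
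$$H(D_{\mathcal X}\mid\mathcal X)\le f_{\mathcal X}-H(\mathcal X). \tag{7}$$
Let $U_j$ be all the messages sent by $\mathcal B_j$, over all the blocks. We will prove that
$$H(U_j\mid\mathcal A)\le\Lambda+c\Delta. \tag{8}$$

Split $\mathcal B_j$ into $\lceil m/h\rceil$ blocks of at most $h$ nodes, and let $\mathcal Y$ be one of them. Obtain $\mathcal B'$ from $\mathcal B_j$ by replacing $\mathcal Y$ with $|\mathcal Y|$ nodes of $V_j\setminus\mathcal B_j$, and put $\mathcal Z=\mathcal A\cup\mathcal B'$.

For a block $\mathcal X$, list $k$ nodes in the following order: $\mathcal X$; then $m-|\mathcal X|$ nodes of $\mathcal A$; then $\mathcal B'$; then the rest of $\mathcal A$; then $\mathcal Y$; then further nodes of $V_1$. This is possible because $2m+2h\le k\le n_1$. The surplus nodes come last, so the incomes add up to $\Phi_2$. The conditional entropies add up to $M$. Therefore the slacks in (1) add up to $\Delta$. Each node of $\mathcal Y$ has income $\rho$, so keeping only the slacks of $\mathcal X$ and $\mathcal Y$ gives
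$$\big[f_{\mathcal X}-H(\mathcal X)\big]+\big[|\mathcal Y|\rho-H(\mathcal Y\mid\mathcal Z,\mathcal X)\big]\le\Delta. \tag{9}$$

Let $U_{\mathcal Y\mathcal X}$ be the messages from $\mathcal Y$ to $\mathcal X$. They are part of $D_{\mathcal X}$ and a function of $\mathcal Y$. So
$$\begin{aligned}H(U_{\mathcal Y\mathcal X}\mid\mathcal Z)&=H(U_{\mathcal Y\mathcal X}\mid\mathcal Z,\mathcal X)+I(U_{\mathcal Y\mathcal X};\mathcal X\mid\mathcal Z)\\&\le H(D_{\mathcal X}\mid\mathcal X)+H(\mathcal Y\mid\mathcal Z)-H(\mathcal Y\mid\mathcal Z,\mathcal X).\end{aligned}$$
Put $\varepsilon=|\mathcal Y|\rho-H(\mathcal Y\mid\mathcal Z)$, which is nonnegative by (1). By (7) and (9), $H(U_{\mathcal Y\mathcal X}\mid\mathcal Z)\le\Delta-\varepsilon$.

Let $U_{\mathcal Y}$ be the messages from $\mathcal Y$ to all $b$ blocks. Then
$$\begin{aligned}H(\mathcal Y\mid\mathcal Z,U_{\mathcal Y})&=H(\mathcal Y\mid\mathcal Z)-H(U_{\mathcal Y}\mid\mathcal Z)\\&\ge|\mathcal Y|\rho-\varepsilon-b(\Delta-\varepsilon)\ \ge\ |\mathcal Y|\rho-b\Delta .\end{aligned}$$
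The pair $(\mathcal Z,U_{\mathcal Y})$ determines $\mathcal A$, $\mathcal B_j\setminus\mathcal Y$ and $U_j$. By the chain rule,
$$H(\mathcal B_j\mid\mathcal A,U_j)\ge\sum_{\mathcal Y}H(\mathcal Y\mid\mathcal A,U_j,\mathcal B_j\setminus\mathcal Y)\ge m\rho-c\Delta .$$
Since $H(U_j\mid\mathcal A)=H(\mathcal B_j\mid\mathcal A)-H(\mathcal B_j\mid\mathcal A,U_j)$, inequality (8) follows from (6).

Now $\mathcal A,U_2,\dots,U_r$ determine $k$ nodes of $V_1$, and hence the file. By (6) and (8),
$$\Phi_2-\Delta=M\le r\Lambda+(r-1)m^2+(r-1)c\Delta .$$
This rearranges to $(1+(r-1)c)\Delta\ge(r-2)(km-\Lambda-m^2)$, which is (5) for $s=2$.

For $s>2$, let $\mathcal Q$ consist of $m$ nodes from each of $s-2$ racks. Always use $\mathcal Q$ as the helpers from those racks, and condition every entropy on $\mathcal Q$. The argument above then applies to the other $r'=r-s+2$ racks, with $k'=k-(s-2)m$ and $M'=M-H(\mathcal Q)$. Let $\Phi_2'$ be the value of $\Phi_2$ for $r'$ and $k'$. Listing $\mathcal Q$ first shows that $\Phi_s-\Phi_2'$ is the total income of $\mathcal Q$, which is at least $H(\mathcal Q)$. Thus $\Phi_s-M\ge\Phi_2'-M'$, and substituting $r'$ and $k'$ in the bound for $s=2$ gives (5). ∎

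In the range of the next theorem, this obstruction and the twisted codes meet at the same value of $\tau$.

**Theorem 2.** *Consider $r\ge3$ racks of at least $k$ nodes each, with common helper numbers $m$ and $\ell\in\{m-1,m\}$, $\ell\ge1$. Let $m<k\le rm+1$, and let $\tau$ be rational with $\tau T(\ell)\ge m(m+1)$, which means $\tau\ge2$ when $\ell=m$. Put*
$$\tau_0=\frac{2m(k-m)}{\ell(\ell+1)} .$$

1. *If $\tau\ge\tau_0$, a linear exact-repair code attains the MBR point, for every admissible pair with ratio $\tau$ and every sufficiently large finite field.*
2. *If $\tau<\tau_0$, every exact-repair code has $M\le M^*-\delta\beta_e$, where $\delta>0$ depends only on $r,k,\ell,m,\tau$. In particular, the MBR point cannot be approached by increasing $\beta_e$ or the storage.*

*Proof:* The hypothesis $\Lambda\ge m(m+1)$ implies $\tau\ge2$. Put $w_j=m-u_j$. For both values of $\ell$, direct substitution gives
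$$\tau T(\ell-a_j)=\frac{u_j\Lambda}{m}-\frac{\tau}{2}u_jw_j. \tag{10}$$

1) Put $\kappa=k-m$, so that $\Lambda\ge m\kappa$. By Proposition 3, it suffices to show that $R(a)\ge M^*$ for every profile of $k$ nodes. If $e=0$, then $R(a)=F(a)$. Otherwise, assume that $a_1>m$, so $u_1=0$ and $\kappa=e+\sum_{j\ge2}w_j$. Write (4) as
$$R(a)=\sum_j\min\{\Lambda,\ \Lambda-\tau T(\ell-a_j)+eu_j\}+\sum_{i<j}(m^2-u_iu_j).$$
The minimum for $j=1$ is $\Lambda$. For $j\ge2$, by (10),
$$\Lambda-\tau T(\ell-a_j)+eu_j\ \ge\ w_j\kappa+u_jw_j+eu_j\ =\ m\kappa-u_j\sum_{i\ne1,j}w_i .$$
The last expression is at most $\Lambda$, so it is a lower bound for the $j$-th minimum.

In the second sum, each pair $(1,j)$ contributes $m^2$. Every other pair contributes $m^2-u_iu_j\ge u_iw_j+u_jw_i$, which compensates the subtracted terms. Therefore
$$R(a)\ge\Lambda+(r-1)m\kappa+(r-1)m^2=\Phi_1=F(k,0,\dots,0)\ge M^*.$$

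2) Let $s=\lceil(km-\Lambda)/m^2\rceil$. Since $\Lambda<m(k-m)$, we have $s\ge2$. Since $k\le rm+1$ and $\Lambda\ge m(m+1)$, we have $s\le r-1$. Moreover,
$$(s-1)m^2<km-\Lambda\le km-m^2-m$$
gives $k\ge sm+2$. So Proposition 4 applies with $h=1$, and the fraction $\delta$ in (5) is positive.

It remains to show that $M^*=\Phi_s$. Substitute (10) and $e=k-rm+\sum_ju_j$ in (2). Then $F$ becomes a quadratic polynomial in $u_1,\dots,u_r$, in which each $u_j^2$ has coefficient $1-\tau/2\le0$. It is concave in each variable, so its minimum on $[0,m]^r$ is attained at a vertex. Its value at a vertex with $t$ zero coordinates is $\Phi_t$. As
$$\Phi_{t+1}-\Phi_t=\Lambda+tm^2-km,$$
the smallest of these values is $\Phi_s$. It is attained by the profile $(k-(s-1)m,m,\dots,m,0,\dots,0)$. ∎

## V. Analysis

We first take the example of [3, Fig. 2], where $n_1=n_2=3$, $k=4$, $(\ell_1,m_1)=(1,2)$ and $(\ell_2,m_2)=(2,3)$. With $\beta_c=2$ and $\beta_e=1$, we have $M^*=N=14$, and a single twist over $\mathbb F_7$ is enough. Write $S_2=(S,S')$, let $\omega$ be the element which is not a label, and give the third node of $V_1$ the twist
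$$S(\omega,Y)+YS'(\omega,Y).$$

Suppose that four nodes store zero. They meet $V_1$, so $S_1=0$. If two or three of them lie in $V_2$, then $S_2=0$, the twist vanishes, and $B_{12}=0$. Otherwise, they are $V_1$ and one node $y\in V_2$. The two untwisted nodes give $B_{12}=0$, and $y$ gives $S_2=(X-y)(Y-y)(\sigma,\sigma')$ for constants $\sigma,\sigma'$. The twist is then $(\omega-y)(Y-y)(\sigma+Y\sigma')$, which forces $\sigma=\sigma'=0$. So any four nodes recover all 14 symbols.

In the same example with $\tau=3$, [3, Proposition 1] selects the incomes $6,3,6,3$, of sum 18. However, failures in racks $1,1,2,1$ have incomes $6,3,6,2$, of sum 17. This is why Theorem 1 is stated in terms of $M^*$.

The codes of [7] use one layer on all the nodes and $\tau-1$ layers inside each rack. Their natural extension to arbitrary helper sets uses product-matrix codes as layers. Take two racks with $\ell_j=m_j$, $n_j\ge k=m_1+m_2$, $\beta_c=2$ and $\beta_e=1$. In that extension, $k$ nodes of $V_1$ hold at most $T(k)+T(m_1)$ independent symbols. The table compares this with the file size of the twisted code.

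| $(m_1,m_2)$ | Product-matrix layers, at most | Theorem 1 | Limit of the ratio |
|---|---|---|---|
| $(m,m)$ | $(5m^2+3m)/2$ | $3m^2+m$ | $6/5$ |
| $(1,m)$ | $(m^2+3m+4)/2$ | $m^2+m+2$ | $2$ |

In the second family, the twists asymptotically halve the repair cost per file symbol.

The next table gives instances of Theorem 2 below the threshold, in units of $\beta_e$. Here $d=\ell+(r-1)m$ is the total number of helpers. The bounds come from (5) with $s=2$, taking $h=1$ in the first three rows and $h=m$ in the last.

| $r$ | $(\ell,m)$ | $k$ | $d$ | $\tau$ | Functional repair | Exact repair, at most |
|---|---|---|---|---|---|---|
| 3 | $(1,1)$ | 4 | 3 | 2 | $9$ | $9-1/7$ |
| 3 | $(2,2)$ | 6 | 6 | 2 | $28$ | $28-2/17$ |
| 3 | $(2,3)$ | 8 | 8 | 4 | $57$ | $57-3/31$ |
| 4 | $(m,m)$ | $4m$ | $4m$ | $\frac{4m}{m+1}$ | $13m^2$ | $13m^2-m^2/5$ |

Thus the gap occurs under both conventions of [3], and within the usual range $k\le d$. The last row shows that it can be a constant fraction of the file in arbitrarily large systems.

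## VI. Conclusions

For two racks with $\ell_j\le m_j$ and any rational $\tau$, the minimum repair cost of the rack model has been determined, and it is attained by linear codes with exact repair. For three or more racks, exact repair can be strictly more expensive than functional repair even with unlimited storage. Under the hypotheses of Theorem 2, this happens precisely when $\tau<\tau_0$.

We have not determined the best exact-repair file size below $\tau_0$, nor the multi-rack behavior for all parameters outside Theorem 2. The case $\ell_j>m_j$, which the model of [4] allows, is not treated. Finally, the general construction chooses its coefficients in a large field, and explicit choices over small fields remain to be found.
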